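# Fisher-Weighted Merging of a Wide Layer with Low-Dimensional Inputs: An Entropic Limit and a Sharp Threshold in the Number of Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated methods such as FedFiOT merge $K$ networks by minimizing one objective over a global layer and $K$ neuron permutations. Existing theory shows that this objective decreases along the iterations, but does not describe its minimizer. We determine the minimizer for a layer of width $m\to\infty$ whose inputs lie in a subspace of fixed dimension, and whose $d$ remaining directions retain independent Gaussian initializations. We assume bounded Fisher blocks supported on the input subspace, bounded fourth moments of the weights on that subspace, $d\ge(\log m)^{14}$, and $K\log m/d\to\alpha\in(0,\infty)$.

The objective has no entropy term, yet its minimizer asymptotically solves an *entropic* barycenter problem, with an explicit temperature determined by $\alpha$, the damping and the initialization scale. For finitely many client populations, this gives an exact critical value $\alpha_c\in[0,\infty]$. Below $\alpha_c$ the merged neurons collapse to one feature, and above it they do not. For one population with constant scalar Fisher blocks and a neuron law of full support, merging performs maximum-likelihood Gaussian deconvolution, and a Fisher contrast $\kappa$ divides $\alpha_c$ by at least $\kappa^2$. The proof evaluates a random $K$-index assignment problem to within $o(1)$ per neuron.

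## 1 Introduction

In one-shot federated learning, the server builds a global network from a single upload per client. Hidden neurons have no canonical order, so the server must decide which ones to average. Wasserstein barycenter fusion (Akash et al., 2022) chooses the correspondences and the merged weights together. FedFiOT (Nguyen et al., 2026) adds damped Fisher information to this joint problem and reports substantial gains in accuracy.

The analysis of FedFiOT proves descent of the merging objective and a stationarity bound over many rounds. Neither result describes the layer that the objective selects in one round. Does that layer retain the features that the clients learned? Do more clients help? What does Fisher weighting gain?

A trained layer contains more than its features. In directions that the data do not excite, it keeps a multiple of its random initialization. Among the $(m!)^K$ alignments, some make these random components agree by chance. In the regime studied here, such coincidences lower the objective by order $Km\log m$, while the features contribute only order $Km$. A leading-order estimate of the optimum therefore says nothing about the merged features.

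We compute the optimum up to $o(Km)$. Our setting is one wide layer with independent Gaussian initializations, inputs in a subspace of fixed dimension, and $K$ of order $d/\log m$. The Fisher blocks are bounded and supported on the input subspace. Section 3 gives the precise assumptions. The contributions are as follows.

- **Joint alignment.** For arbitrary bounded matching costs, the initialization noise acts on the $K$-client problem as an entropy penalty of explicit strength (Theorem 1).
- **The merged layer.** Every global minimizer asymptotically solves a Fisher-weighted entropic barycenter problem. The clients need not have similar data (Theorem 2).
- **A critical number of clients.** For finitely many client populations, the layer collapses to one feature if $\alpha<\alpha_c$ and does not if $\alpha>\alpha_c$ (Theorem 3). For one population with constant scalar Fisher blocks and a neuron law of full support, we identify the limiting layer and the gain from Fisher weighting (Corollary 1).
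- **The role of the Fisher support.** Without the support condition, and when $K\log m\ll d$, the leading term of the diagonal-Fisher objective rewards grouping neurons with *different* Fisher values (Proposition 1).

These results concern the objective and its global minimizers. We do not claim that alternating minimization finds them.

## 2 Related Works

### 2.1 Neuron Alignment and Fisher Merging

Singh and Jaggi (2020) and Ainsworth et al. (2023) align neurons before averaging. Matena and Raffel (2022) and Jhunjhunwala et al. (2024) average with Fisher weights. We use the joint objective of Nguyen et al. (2026), which contains the permutation form of barycenter fusion as its unweighted case.

The closest theory is that of Entezari et al. (2022) and Ferbach et al. (2024). They align two networks when the width is large enough for the two sets of neurons to be close. Their width requirements are exponential in the ambient or effective dimension. Here $d\gg\log m$, so even matched neurons remain far apart. Ito et al. (2025) observed that weight matching reduces distances only modestly, and Jordan et al. (2023) observed a loss of activation variance after merging. Corollary 1 computes such a loss in our model.

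### 2.2 Entropic Transport and Deconvolution

In two-sided matching markets, Gumbel preference shocks produce an entropy penalty (Galichon and Salanié, 2022). Theorem 1 establishes a related effect for a growing number of sides and strongly dependent noise.

The limiting variational problem has been studied before. Janati et al. (2020) analyze the shrinkage of entropic barycenters. Rigollet and Weed (2018) identify entropic projection with maximum-likelihood deconvolution, and Rose (1994) studies phase transitions in the equivalent rate-distortion problem. Our contribution is to derive this problem, and its temperature, from the unregularized merge.

### 2.3 Random Assignment

Mordant and Segers (2021) study two-index Gaussian assignment. For a fixed number of indices and independent costs, Frankston et al. (2021) determine the optimum up to constant factors, and Martin et al. (2005) give cavity predictions. Banks et al. (2018) apply moment methods to the related problem of Gaussian clustering. To our knowledge, no earlier result evaluates the joint alignment problem to $o(Km)$.

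Our proof uses planting (Achlioptas and Coja-Oghlan, 2008) and amplifies a small probability by concentration (Frieze, 1990). Its main new step is the count in Lemma 2.

## 3 The Merging Problem

### 3.1 Clients and Their Layers

Client $k\in[K]$ uploads neurons $w_{k,1},\dots,w_{k,m}\in\mathbb R^{r+d}$ and damped Fisher blocks $f_{k,j}$. We write $\mathbb R^{r+d}=\mathcal S\oplus\mathcal S^\perp$, where $\mathcal S\cong\mathbb R^r$ contains the inputs of the layer. The numbers $r,\gamma,\lambda,b>0$ and $\kappa\ge1$ are fixed.

**Assumption 1 (Client layers).** In this decomposition,
$$
w_{k,j}=(s_{k,j},\gamma g_{k,j}),\qquad f_{k,j}=A_{k,j}\oplus\lambda I_d .
$$
The $g_{k,j}$ are independent standard Gaussian vectors, independent of the collection of all $\xi_{k,j}:=(s_{k,j},A_{k,j})$. With probability tending to one, $\lambda I\preceq A_{k,j}\preceq\kappa\lambda I$ for all $k,j$, and $\frac1{Km}\sum_{k,j}|s_{k,j}|^4\le b$.

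We call $s_{k,j}$ the *feature* of the neuron, since it determines the preactivation on $\mathcal S$.

The decomposition and independence hold exactly for the first trainable layer of a network of any depth with inputs in $\mathcal S$, trained as follows. Clients use independent isotropic Gaussian initializations and run SGD with a common schedule of learning rates, momentum and weight decay. Each neuron's loss gradient lies in $\mathcal S$ and does not depend on the components in $\mathcal S^\perp$. Training of any length therefore only multiplies those components by a deterministic scalar.

A neuron's undamped Fisher block is a weighted average of matrices $xx^\top$ with $x\in\mathcal S$, so it is supported on $\mathcal S$. The same is true of its K-FAC approximation. It is also true of the tempered diagonal Fisher used by FedFiOT when $\mathcal S$ is spanned by coordinate vectors. Unweighted fusion is the case $A_{k,j}=\lambda I$. The Fisher and moment bounds remain assumptions.

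**Assumption 2 (Scaling).** As $m\to\infty$, we have $d\ge(\log m)^{14}$ and $K\log m/d\to\alpha\in(0,\infty)$.

### 3.2 The Joint Objective

An *alignment* is a tuple $\pi=(\pi_1,\dots,\pi_K)$ of permutations of $[m]$. The merging objective is
$$
\mathcal J(\mathbf w,\pi)=\sum_{k=1}^K\sum_{i=1}^m\big\|w_i-w_{k,\pi_k(i)}\big\|^2_{f_{k,\pi_k(i)}},\qquad \|z\|_f^2=z^\top fz .
$$
Write $w_i=(y_i,t_i)$, and set $c(y,\xi)=(y-s)^\top A(y-s)$ for $\xi=(s,A)$. Minimizing over the $t_i$ gives
$$
\min_{\mathbf t}\mathcal J=\lambda\gamma^2\sum_{k,j}|g_{k,j}|^2+\sum_{k,i}c(y_i,\xi_{k,\pi_k(i)})-\lambda\gamma^2Q(\pi),\tag{1}
$$
where
$$
Q(\pi)=\frac1K\sum_{i=1}^m\Big|\sum_{k=1}^Kg_{k,\pi_k(i)}\Big|^2 .
$$
Let $\mathcal J(\mathbf y)$ be the minimum of (1) over $\pi$.

## 4 Theoretical Analysis

We first solve the alignment problem for fixed costs, then optimize the merged features. All proofs are in Appendix A.

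### 4.1 Joint Alignment under Initialization Noise

The function
$$
\psi(\theta)=\frac12\Big[\frac{\theta}{1-\theta}+\log(1-\theta)\Big]=\frac12\sum_{n\ge2}\Big(1-\frac1n\Big)\theta^n
$$
increases from $0$ to $\infty$ on $[0,1)$. Define $\theta$ and the *temperature* $\varepsilon$ by
$$
\psi(\theta)=\alpha,\qquad \varepsilon=\frac{2\lambda\gamma^2}{\theta}.\tag{2}
$$
Their finite-size versions satisfy $d\,\psi(\theta_m)=K(\log m-1)$ and $\varepsilon_m=2\lambda\gamma^2/\theta_m$.

For an $m\times m$ matrix $M$, let
$$
\mathrm{OT}_\varepsilon(M)=\min_P\sum_{i,j}P_{ij}\big[M_{ij}+\varepsilon\log(m^2P_{ij})\big],
$$
where $P\ge0$ has all row and column sums equal to $1/m$.

**Theorem 1 (Value of the joint alignment).** Under Assumption 2, let the $g_{k,j}$ be independent standard Gaussian vectors. Let $M_1,\dots,M_K$ be deterministic matrices with entries in $[0,B]$. For large $m$, with probability at least $1-2\exp(-md/\log^3m)$,
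$$
\min_\pi\Big\{\sum_{k,i}M_k(i,\pi_k(i))-\lambda\gamma^2Q(\pi)\Big\}
=m\sum_k\mathrm{OT}_{\varepsilon_m}(M_k)-\frac{\lambda\gamma^2md}{1-\theta_m}+O\Big(\frac{Km}{\sqrt{\log m}}\Big).
$$
The implied constant depends only on $\alpha,\lambda,\gamma,B$.

The term $Q$ couples all clients, yet the optimal value separates into one entropic transport problem per client.

### 4.2 Limit of the Merged Layer

For laws $\nu$ of $y$ and $\mu$ of $\xi$, define
$$
\mathrm{OT}_\varepsilon(\nu,\mu)=\inf\big\{\mathbb E\,c(y,\xi)+\varepsilon I(y;\xi):\ y\sim\nu,\ \xi\sim\mu\big\},
$$
where $I$ is mutual information. Let $\nu_{\mathbf y}$ and $\widehat\mu_k$ be the empirical laws of $(y_i)_i$ and $(\xi_{k,j})_j$, and put
$$
\mathcal E_m(\mathbf y)=\frac1K\sum_k\mathrm{OT}_\varepsilon(\nu_{\mathbf y},\widehat\mu_k).
$$

**Theorem 2 (Entropic limit of the merge).** Under Assumptions 1 and 2, there is a random number $J_0$, not depending on $\mathbf y$, such that for every fixed $B$,
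$$
\sup_{\mathbf y:\ \frac1m\sum_i|y_i|^4\le B}\Big|\frac{\mathcal J(\mathbf y)-J_0}{Km}-\mathcal E_m(\mathbf y)\Big|\longrightarrow0
$$
in probability. The features $\widehat{\mathbf y}$ of every global minimizer of $\mathcal J$ satisfy $\mathcal E_m(\widehat{\mathbf y})-\inf_{\mathbf y}\mathcal E_m(\mathbf y)\to0$ in probability.

By (2), adding clients lowers the temperature, but $\varepsilon>2\lambda\gamma^2$ for every $\alpha$. The damping thus sets the strength of a regularization that does not appear in the objective.

### 4.3 The Critical Number of Clients

**Assumption 3 (Client populations).** Each client $k$ belongs to a population $q(k)$ in a fixed finite set. Population $q$ has limiting proportion $\beta_q>0$ and a fixed neuron law $\mu_q$. Moreover, $\frac1K\sum_kW_2^2(\widehat\mu_k,\mu_{q(k)})\to0$ in probability.

Let $y_0$ minimize $\sum_q\beta_q\int c(y,\xi)\,d\mu_q$. It is the Fisher-weighted mean of all features. Define
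$$
\Lambda_\eta(y)=\sum_q\beta_q\log\int\exp\Big(\frac{c(y_0,\xi)-c(y,\xi)}{\eta}\Big)d\mu_q(\xi),
$$
$$
\varepsilon_c=\inf\{\eta>0:\Lambda_\eta(y)\le0\text{ for all }y\},\qquad \alpha_c=\psi\big(2\lambda\gamma^2/\varepsilon_c\big).
$$
Here $\inf\emptyset=\infty$, and $\psi=\infty$ on $[1,\infty]$.

**Theorem 3 (Sharp threshold).** Under Assumptions 1–3, let $\widehat{\mathbf y}$ be the features of any global minimizer.

1. If $\alpha<\alpha_c$, then $\frac1m\sum_i|\widehat y_i-y_0|^2\to0$ in probability.
2. If $\alpha>\alpha_c$, there is a constant $v_0>0$ such that $\min_y\frac1m\sum_i|\widehat y_i-y|^2\ge v_0$ with probability tending to one.

In the first case, the merged layer asymptotically computes a single feature of its input. This happens even when every client has the same neuron law.

**Corollary 1 (Merging as deconvolution).** Under Assumptions 1–3, suppose there is one population, $A_{k,j}=\kappa\lambda I$, and the feature law $\mu$ has full support. Put $\tau=\gamma^2/(\kappa\theta)$, and let $\varphi_\tau$ be the density of $N(0,\tau I)$. Then $\nu_{\widehat{\mathbf y}}$ converges in $W_2$, in probability, to the unique maximizer $\nu^\star$ of
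$$
\nu\longmapsto\int\log(\nu*\varphi_\tau)\,d\mu .
$$
Moreover:

1. If $\mu=\nu_0*\varphi_\tau$, then $\nu^\star=\nu_0$.
2. If $\mu=N(0,\Sigma)$, then $\nu^\star=N(0,(\Sigma-\tau I)_+)$.
3. We have $\alpha_c=\psi(\gamma^2/(\kappa v))$, where $v\in(0,\infty]$ is the least number such that $\mathbb E_\mu e^{\langle u,s-\mathbb Es\rangle}\le e^{v|u|^2/2}$ for all $u\ne0$.

The power series of $\psi$ gives $\psi(t/\kappa)\le\psi(t)/\kappa^2$. Relative to unweighted fusion, a Fisher contrast $\kappa$ therefore divides the critical number of clients by at least $\kappa^2$. It also divides the deconvolution variance $\tau$ by $\kappa$. For $v=2\gamma^2$, the contrasts $\kappa=1,2,5$ give $\alpha_c\approx0.153,\ 0.0228,\ 0.00288$.

The corollary also determines predictions. For the network $x\mapsto\frac1m\sum_i\langle w_i,x\rangle^2$ with feature law $N(0,\Sigma)$, the limiting client function on $\mathcal S$ is $x^\top\Sigma x$. The limiting merged function is $x^\top(\Sigma-\tau I)_+x$.

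### 4.4 Diagonal Fisher Weights off the Coordinate Axes

If $\mathcal S$ is not a coordinate subspace, the diagonal Fisher can put neuron-dependent weights on the initialization noise. The objective then behaves differently.

**Proposition 1.** Keep the weights and moment bound of Assumption 1. Let the $f_{k,j}$ instead be diagonal, with entries in $[\lambda,\kappa\lambda]$, and jointly independent of $g$. Suppose $K\log m\le d$. Write $F_{k,i,l}=[f_{k,\pi_k(i)}]_{ll}$. With probability tending to one as $m\to\infty$, simultaneously for all $\pi$,
$$
\min_{\mathbf w}\mathcal J(\mathbf w,\pi)=J_1-\gamma^2\sum_{i,l}\frac{\operatorname{Var}_kF_{k,i,l}}{\operatorname{Mean}_kF_{k,i,l}}+O\big(m\sqrt{dK\log m}\big),
$$
where $J_1$ does not depend on $\pi$.

When $K\log m=o(d)$, an alignment that groups neurons with equal Fisher values is within $o(md)$ of *maximizing* the objective over alignments. Blocks supported on $\mathcal S$, such as K-FAC blocks, do not produce this term.

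## 5 Conclusion

For an independently initialized wide layer with low-dimensional inputs and Fisher blocks supported on those inputs, joint Fisher-weighted merging computes an entropic barycenter when $K$ is of order $d/\log m$. Formula (2) gives its temperature, and hence the number of clients needed to avoid collapse. The results are asymptotic, and the error in Theorem 1 decays slowly. Shared initializations, joint alignment of several layers, and the performance of efficient solvers remain open.

# Supplementary Materials

## A Proofs

Throughout, $m$ is large and $\delta=(\log m)^{-3}$. The positive constants $C,c_1,c_2$ depend only on fixed parameters, and $C$ may change between lines. Under Assumption 2, $d\asymp K\log m$ and $K\ge(\log m)^{13}/C$.

We use two standard facts about a standard Gaussian vector $g$ (Ledoux, 2001). For an $L$-Lipschitz function $F$ and a Borel set $\Omega$,
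$$
\mathbb P\big(F\ge\mathbb EF+L\sqrt{2t}\big)\le e^{-t},\qquad \mathbb P(g\in\Omega)\,\mathbb P(\operatorname{dist}(g,\Omega)\ge t)\le e^{-t^2/4}.\tag{3}
$$

### A.1 Proof of Theorem 1

**Lemma 1 (Permanents).** Fix $B'\ge0$.

(a) A nonnegative $m\times m$ matrix with all row and column sums $m$ has permanent at least $(m/e)^m$.

(b) For $n\le m$, a nonnegative $n\times n$ matrix with entries at most $e^{B'}$ and row sums at most $m$ has permanent at most $(m/e)^nm^C$.

*Proof.* A doubly stochastic matrix has permanent at least $m!/m^m$ (Egorychev, 1981; Falikman, 1981). This gives (a).

For (b), let $N=\lfloor me^{-B'}\rfloor$. Each row is $m/N$ times a convex combination of zero-one vectors with at most $N$ ones. Brègman (1973) bounds the permanent of a zero-one matrix with positive row sums $n_i$ by $\prod_i(n_i!)^{1/n_i}$. By multilinearity, our permanent is at most $(m/N)^n(N!)^{n/N}$. Now use $N!\le eN(N/e)^N$ and $n/N\le C$. ∎

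**Step 1: Reduction to balanced kernels.** Let $p_k$ be $m^2$ times the optimizer in $\mathrm{OT}_{\varepsilon_m}(M_k)$. Its row and column sums are $m$. The optimality conditions give potentials $\phi_k,\phi'_k$ with
$$
\varepsilon_m\log p_k(i,j)=\phi_k(i)+\phi'_k(j)-M_k(i,j),\qquad \sum_i\phi_k(i)+\sum_j\phi'_k(j)=m\,\mathrm{OT}_{\varepsilon_m}(M_k).
$$
The products $p_k(i,j)p_k(i',j')$ and $p_k(i,j')p_k(i',j)$ differ by a factor of at most $e^{2B/\varepsilon_m}$. Averaging over $i',j'$ gives $|\log p_k(i,j)|\le B':=B/(\lambda\gamma^2)$.

The expression minimized in the theorem equals $m\sum_k\mathrm{OT}_{\varepsilon_m}(M_k)-\varepsilon_mH(\pi)$, where
$$
H(\pi)=\frac{\theta_m}2Q(\pi)+\sum_{k,i}\log p_k(i,\pi_k(i)).
$$
Put $\chi=1/(1-\theta_m)$ and $h(z)=(z-1-\log z)/2$. Then $d\,h(\chi)=K(\log m-1)$. It suffices to prove
$$
\max_\pi H(\pi)=\frac{md(\chi-1)}2+O\Big(\frac{Km}{\sqrt{\log m}}\Big).\tag{4}
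$$

**Step 2: Upper bound.** For fixed $\pi$, $Q(\pi)$ is chi-squared with $md$ degrees of freedom. Lemma 1(b) gives
$$
\mathbb E\sum_\pi e^{H(\pi)}=\chi^{md/2}\prod_k\operatorname{per}p_k\le\exp\Big(\frac{md(\chi-1)}2+CK\log m\Big).
$$
By Markov's inequality, the upper bound in (4) fails with probability at most $e^{-\delta md}$.

**Step 3: Good alignments.** For a tuple $\mathbf j\in[m]^K$, define
$$
U(\mathbf j)=K^{-1/2}\sum_kg_{k,j_k},\qquad \ell_i(\mathbf j)=\sum_k\log p_k(i,j_k),\qquad \ell(\mathbf j)=\max_i\ell_i(\mathbf j).
$$
Define $\chi(\mathbf j)>1$ by $d\,h(\chi(\mathbf j))=K(\log m-1)-\ell(\mathbf j)$. Since $|\ell|\le B'K$, these numbers lie in a fixed compact subset of $(1,\infty)$. The function $\ell$ is $2B'$-Lipschitz for Hamming distance, and $h'(\chi)=\theta_m/2$. The mean value theorem and Taylor's formula therefore give
$$
|\chi(\mathbf j)-\chi(\mathbf j')|\le\frac Cd\,\#\{k:j_k\ne j'_k\},\tag{5}
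$$
$$
\frac{\theta_m}2d\,\chi(\mathbf j)+\ell(\mathbf j)=\frac{d(\chi-1)}2+O\Big(\frac K{\log m}\Big).\tag{6}
$$

Call $\mathbf j$ *good* if $\big||U(\mathbf j)|^2-d\chi(\mathbf j)\big|\le\delta d$. An alignment $\pi$ has *slots* $\pi(i)=(\pi_k(i))_k$, and it is good if all its slots are good. Set
$$
\mathsf w(\pi)=\prod_ie^{-d\,h(\chi(\pi(i)))}=(e/m)^{Km}e^{\sum_i\ell(\pi(i))},
$$
$$
\mathcal A=\Big\{\pi:\sum_i\big[\ell(\pi(i))-\ell_i(\pi(i))\big]\le2\delta Km\Big\}.
$$

Bound $e^\ell$ by $\sum_ie^{\ell_i}$ in every slot and apply Lemma 1(b). This gives $\sum_\pi\mathsf w(\pi)\le m^mm^{CK}\le e^{\delta Km}$. By Lemma 1(a), the smaller weights $(e/m)^{Km}e^{\sum_i\ell_i(\pi(i))}$ sum to at least $1$. Their sum outside $\mathcal A$ is at most $e^{-\delta Km}$. Hence
$$
\sum_{\pi\in\mathcal A}\mathsf w(\pi)\ge\frac12.\tag{7}
$$
By (6), every good $\pi\in\mathcal A$ satisfies
$$
H(\pi)\ge\frac{md(\chi-1)}2-\frac{CKm}{\log m}.\tag{8}
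$$

**Step 4: Planting an alignment.** Given $\pi$, write $\chi_a=\chi(\pi(a))$. Define a law $\mathbb P_\pi$ by
$$
g_{k,\pi_k(a)}=K^{-1/2}u_a+z_{k,a},\qquad u_a\sim N(0,(\chi_a-1)I_d),\quad z_{k,a}\sim N(0,I_d),
$$
with all $u_a$ and $z_{k,a}$ independent. This changes only the variance of $U_a:=U(\pi(a))$, from $1$ to $\chi_a$. On the event that $\pi$ is good, we therefore have
$$
\frac{d\mathbb P_\pi}{d\mathbb P}=\prod_a\chi_a^{-d/2}e^{(1-1/\chi_a)|U_a|^2/2}\le\frac{e^{\delta md}}{\mathsf w(\pi)}.\tag{9}
$$

**Lemma 2 (Few competing alignments).** For every $\pi$, with $\mathbb P_\pi$-probability at least $1/2$, the alignment $\pi$ is good and the number $N$ of good alignments is at most $e^{C\delta md}$.

*Proof.* Relabel each client's neurons so that $\pi_k(a)=a$. Bernstein's inequality and $\delta^4d\ge\log^2m$ show that, with probability $1-o(1)$, for all $a\ne a'$,
$$
|u_a|^2\le Cd,\qquad |\langle u_a,u_{a'}\rangle|\le\delta^2d,\tag{10}
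$$
$$
\big||U_a|^2-\chi_ad\big|\le\delta d,\qquad |\langle U_a,U_{a'}\rangle|\le\delta d.\tag{11}
$$
In particular, $\pi$ is good.

We split each competing tuple into its large intersections with planted slots and a remainder. The possible large intersections are few enough to be controlled simultaneously. The remainders are counted by permanents.

*(i) Counting cores.* A *core* $\mathfrak c$ is a possibly empty family $(S_a)_{a\in\mathcal I}$ of disjoint subsets of $[K]$, where $\mathcal I\subseteq[m]$ and $\sigma_a:=|S_a|/K\ge\delta^2$. Put
$$
S=\bigcup_{a\in\mathcal I}S_a,\qquad \sigma=\sum_{a\in\mathcal I}\sigma_a,\qquad \omega=\sum_{a\in\mathcal I}\sigma_a(1-\sigma_a),\qquad V=K^{-1/2}\sum_{a\in\mathcal I}\sum_{k\in S_a}g_{k,a}.
$$
The core of a tuple $\mathbf j$ consists of those sets $\{k:j_k=a\}$ that have size at least $\delta^2K$.

There are at most $(mK+1)^{\delta^{-2}}\le e^{\delta K/2}$ choices of $\mathcal I$ and of the sizes. Each choice admits at most $\exp(K\sum_a\operatorname{Ent}(\sigma_a))$ cores, where $\operatorname{Ent}$ is binary entropy. On $[\delta^2,1-\delta^2]$,
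$$
\operatorname{Ent}(t)\le Ct(1-t)\log(1/\delta)\le t(1-t)\sqrt{\log m}.
$$
At most one $\sigma_a$ exceeds $1-\delta^2$, and its entropy is at most $\delta/2$. Consequently,
$$
\sum_{\mathfrak c}e^{-\omega K\sqrt{\log m}}\le e^{\delta K}.\tag{12}
$$

*(ii) All cores are typical.* Conditionally on $(U_a)_a$, the vector $V$ has law $N(\sum_{\mathcal I}\sigma_aU_a,\ \omega I_d)$. Under (11), its conditional second moment is at most $d(\omega+\sum_{\mathcal I}\sigma_a^2\chi_a+\delta)$.

If $\omega>0$, apply (3) to $|V|$ with $t=\omega K\sqrt{\log m}+2\delta K$. The deviation satisfies
$$
\sqrt{2\omega t}\le C\sqrt d\,\big[\omega(\log m)^{-1/4}+\delta\big].
$$
If $\omega=0$, then $V$ equals its conditional mean. By (12), outside conditional probability $e^{-\delta K}$, every core satisfies
$$
\frac{|V|^2}d\le\omega+\sum_{a\in\mathcal I}\sigma_a^2\chi_a+C\omega(\log m)^{-1/4}+C\delta.\tag{13}
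$$
Call a core *typical* if (13) holds. This event depends only on the vectors $g_{k,a}$ in that core.

*(iii) One competing tuple.* Now condition only on the centers $(u_a)_a$, assumed to satisfy (10). The vectors $g_{k,a}$ are then independent. Fix a tuple $\mathbf j$ with core $\mathfrak c$. Write $\chi'=\chi(\mathbf j)$, and extend $\sigma_a=\#\{k:j_k=a\}/K$ to all $a$. Then
$$
U(\mathbf j)=V'+\sqrt{1-\sigma}\,Z,\qquad V'=V+\sum_{a\notin\mathcal I}\sigma_au_a,
$$
where $Z$ is standard Gaussian and independent of $V$.

By (10), $|V'-V|\le C\delta\sqrt d$. By (5), $|\chi_a-\chi'|\le C(1-\sigma_a)/\log m$. Define
$$
\chi_{[\sigma]}=1+\sigma(\chi'-1),\qquad \omega'=\sigma^2-\sum_{a\in\mathcal I}\sigma_a^2\ge0,
$$
so that $\omega=\sigma(1-\sigma)+\omega'$. If the core is typical, then
$$
\frac{|V'|^2}d\le\sigma\chi_{[\sigma]}-(\chi'-1)\omega'+o(1)\,\omega+C\delta,\tag{14}
$$
with $o(1)$ uniform over tuples.

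For $\theta'=1-1/\chi'$, Gaussian integration gives
$$
\mathbb E_Z\,e^{\theta'|V'+\sqrt{1-\sigma}Z|^2/2}=\Big(\frac{\chi'}{\chi_{[\sigma]}}\Big)^{d/2}\exp\Big(\frac{(\chi'-1)|V'|^2}{2\chi_{[\sigma]}}\Big).
$$
Let $P(\mathbf j)$ be the conditional probability that $\mathbf j$ is good and its core is typical. Markov's inequality and (14) yield
$$
\frac1d\log P(\mathbf j)\le-h(\chi')+h(\chi_{[\sigma]})-\frac{(\chi'-1)^2}{2\chi_{[\sigma]}}\,\omega'+o(1)\,\omega+C\delta .
$$
The function $h$ is strongly convex on $[1,\chi']$, $h(1)=0$, and $\chi'$ is bounded away from $1$. Thus $h(\chi_{[\sigma]})\le\sigma h(\chi')-c_1\sigma(1-\sigma)$, and
$$
\log P(\mathbf j)\le-(1-\sigma)\big[K(\log m-1)-\ell(\mathbf j)\big]-2c_2\omega d+C\delta d .
$$
For an index $i$ attaining $\ell(\mathbf j)$,
$$
(1-\sigma)\ell(\mathbf j)-\sum_{k\notin S}\log p_k(i,j_k)\le2B'\sigma(1-\sigma)K\le c_2\omega d .
$$
We conclude that
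$$
P(\mathbf j)\le e^{C\delta d-c_2\omega d}\sum_{i=1}^m\prod_{k\notin S}\frac em\,p_k(i,j_k).\tag{15}
$$

*(iv) Summing over alignments.* Distinct slots of an alignment use disjoint vectors, so their conditional probabilities multiply. Fix the core of every slot, and fix one index $i$ from (15) for every slot.

For each client, the slots not filled by cores must be matched bijectively to its unused neurons. The sum over these bijections is a permanent. Including the factors $e/m$, Lemma 1(b) bounds it by $m^C$. Therefore
$$
\mathbb E_\pi\big[N\,\mathbf 1\{\text{all cores typical}\}\,\big|\,u\big]\le e^{C\delta md}\,m^m\,m^{CK}\Big(\sum_{\mathfrak c}e^{-c_2\omega d}\Big)^m.
$$
Since $c_2d\ge K\sqrt{\log m}$, (12) bounds the right side by $e^{C\delta md}$ after enlarging $C$. Markov's inequality, together with (10), (11) and (ii), proves the lemma. ∎

**Step 5: Removing the planting.** Let $N_0=e^{C\delta md}$ be the bound in Lemma 2. Let $\Omega$ be the set of arrays $g$ for which some $\pi\in\mathcal A$ is good. By (7), (9) and Lemma 2,
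$$
\frac14\le\sum_{\pi\in\mathcal A}\mathsf w(\pi)\,\mathbb P_\pi(\pi\text{ good},\,N\le N_0)
\le e^{\delta md}\sum_{\pi\in\mathcal A}\mathbb P(\pi\text{ good},\,N\le N_0)\le e^{\delta md}N_0\,\mathbb P(\Omega).
$$
Thus $\mathbb P(\Omega)\ge e^{-C\delta md}$. By (3), with probability at least $1-e^{-\delta md}$, the array $g$ lies within $C\sqrt{\delta md}$ of some $g'\in\Omega$.

Take $\pi\in\mathcal A$ that is good for $g'$. The function $\sqrt{Q(\pi)}$ is the norm of an orthogonal projection of the array, so it is $1$-Lipschitz. At $g'$ it is at most $C\sqrt{md}$. Replacing $g'$ by $g$ therefore changes $H(\pi)$ by at most
$$
Cmd\sqrt\delta=O\big(Km/\sqrt{\log m}\big).
$$
Together with (8), this proves the lower bound in (4), and hence Theorem 1. ∎

### A.2 Proof of Theorem 2

We use a stability estimate, proved by the gluing argument of Eckstein and Nutz (2022).

**Lemma 3 (Stability).** Suppose that the matrices $A$ are bounded, and that the fourth moments of all features, averaged over $k$, are bounded. Then
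$$
\frac1K\sum_k\big|\mathrm{OT}_\varepsilon(\nu,\mu_k)-\mathrm{OT}_\varepsilon(\nu',\mu'_k)\big|\le C\Big(W_2^2(\nu,\nu')+\frac1K\sum_kW_2^2(\mu_k,\mu'_k)\Big)^{1/2}.
$$

*Proof.* Extend a coupling $(y,\xi)$ to a Markov chain $y'-y-\xi-\xi'$ using $W_2$-optimal couplings. Data processing gives $I(y';\xi')\le I(y;\xi)$. Also,
$$
|c(y,\xi)-c(y',\xi')|\le C\big(1+|y|^2+|y'|^2+|s|^2+|s'|^2\big)\big(|y-y'|+|\xi-\xi'|\big).\tag{16}
$$
Apply Cauchy–Schwarz and exchange the roles of the two pairs. Then average over $k$, using Cauchy–Schwarz again. ∎

Condition on $(\xi_{k,j})$ satisfying the bounds in Assumption 1, and set
$$
J_0=\lambda\gamma^2\Big(\sum_{k,j}|g_{k,j}|^2-\frac{md}{1-\theta_m}\Big).
$$

First suppose that all $s_{k,j}$ and $y_i$ lie in a ball of fixed radius $R$. For fixed $\mathbf y$, apply Theorem 1 to $M_k(i,j)=c(y_i,\xi_{k,j})$. The matrix and measure definitions of $\mathrm{OT}$ agree, since mass can be split uniformly among repeated points. Replacing $\varepsilon_m$ by $\varepsilon$ changes each value by a factor $1+o(1)$.

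For fixed $\eta>0$, the possible $\mathbf y$ have an $\eta$-net of size $e^{O(m)}$ for the distance $\max_i|y_i-y_i'|$. Since $\delta d\to\infty$, Theorem 1 holds simultaneously on this net with probability tending to one. By (16) and Lemma 3, passing to the net changes both normalized objectives by $O(\eta)$. Letting $\eta\to0$ proves the uniform limit for bounded features.

In general, project all features onto the ball of radius $R$. The fourth-moment bounds make the mean squared displacement $O(R^{-2})$. By (16), the cost of every alignment changes by $O(Km/R)$. By Lemma 3, $\mathcal E_m$ changes by $O(1/R)$. Letting $m\to\infty$ and then $R\to\infty$ proves the first claim.

At a global minimizer, $\widehat y_i$ is the Fisher-weighted mean of the features assigned to it. Hence $|\widehat y_i|\le\frac\kappa K\sum_k|s_{k,\pi_k(i)}|$, and $\frac1m\sum_i|\widehat y_i|^4\le\kappa^4b$.

Likewise, given any $\mathbf y$ and transport plans, replace each $y_i$ by its Fisher-weighted mean under those plans. This does not increase the entropic objective, and it enforces the same moment bound. The first claim with $B=\kappa^4b$ therefore implies the second. ∎

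### A.3 Proof of Theorem 3

Let $\mathcal E(\nu)=\sum_q\beta_q\mathrm{OT}_\varepsilon(\nu,\mu_q)$ and $\widehat\nu=\nu_{\widehat{\mathbf y}}$. The population laws inherit the Fisher bounds and, by Fatou's lemma, the average fourth-moment bound.

Given any $\nu$ and couplings with the $\mu_q$, replace $y$ by
$$
\Big(\sum_q\beta_q\mathbb E_q[A\mid y]\Big)^{-1}\sum_q\beta_q\mathbb E_q[As\mid y].
$$
This increases neither the total cost nor the mutual informations, and the new law has fourth moment at most $\kappa^4b$. Such a law is a $W_4$-limit of uniform laws on $m$ points. Theorem 2, Lemma 3 and Assumption 3 thus give
$$
\mathcal E(\widehat\nu)\longrightarrow\inf_\nu\mathcal E(\nu)\quad\text{in probability}.\tag{17}
$$
Write $E_0$ for the value of $\mathcal E$ at the point mass at $y_0$. It is the least value among point masses.

**Case $\alpha<\alpha_c$.** Here $\varepsilon>\varepsilon_c$. By Jensen's inequality, $\eta\Lambda_\eta(y)$ is nonincreasing in $\eta$. We may therefore fix $\eta<\varepsilon$ with $\Lambda_\eta\le0$ everywhere.

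Take couplings of $\widehat\nu$ with the $\mu_q$ that are optimal up to $o(1)$. Let $\bar c$ and $\bar I$ be their weighted mean cost and mutual information. Apply the entropy inequality $\mathbb E_PF\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^F$ conditionally on $y$, with $F=(c(y_0,\cdot)-c(y,\cdot))/\eta$. Averaging gives
$$
E_0-\bar c\le\eta\bar I .
$$
By (17), $\bar c+\varepsilon\bar I\le E_0+o(1)$. Hence $\bar I\to0$ and $\bar c\le E_0+o(1)$.

Pinsker's inequality and the fourth-moment bounds show that $\bar c$ differs by $o(1)$ from the cost of the product couplings. That cost is at least $E_0+\lambda\int|y-y_0|^2d\widehat\nu$. This proves part 1.

**Case $\alpha>\alpha_c$.** Here $\varepsilon<\varepsilon_c$, so some $y_1$ has $\Lambda_\varepsilon(y_1)>0$. Put $\Delta=c(y_0,\cdot)-c(y_1,\cdot)$. By monotone convergence, there is $R$ such that
$$
\Gamma:=\sum_q\beta_q\log Z_q>0,\qquad Z_q=\int e^{\min(\Delta,R)/\varepsilon}d\mu_q .
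$$
The densities $\rho_q=e^{\min(\Delta,R)/\varepsilon}/Z_q$ are bounded. For small $t>0$, send a neuron $\xi$ of population $q$ to $y_1$ with probability $t\rho_q(\xi)$, and to $y_0$ otherwise.

The resulting law of $y$ is the same for all $q$. The mutual information is $t\int\rho_q\log\rho_q\,d\mu_q+O(t^2)$, and the cost falls by $t\int\Delta\rho_q\,d\mu_q$. Therefore
$$
\inf\mathcal E\le E_0-t\varepsilon\Gamma+O(t^2)<E_0 .
$$
On the other hand, comparing $\widehat\nu$ with the point mass at its mean in Lemma 3 gives
$$
\mathcal E(\widehat\nu)\ge E_0-C\Big(\min_y\int|y'-y|^2d\widehat\nu(y')\Big)^{1/2}.
$$
With (17), this proves part 2. ∎

### A.4 Proof of Corollary 1

Here $c(y,s)/\varepsilon=|y-s|^2/(2\tau)$. Following Rigollet and Weed (2018), define
$$
\mathcal L(\nu)=-\varepsilon\int\log\int e^{-c(y,s)/\varepsilon}d\nu(y)\,d\mu(s).
$$
The entropy inequality, applied conditionally on $s$, gives $\mathcal L(\nu)\le\mathcal E(\nu)$. Conversely, draw $y$ given $s$ from the law proportional to $e^{-c(y,s)/\varepsilon}d\nu(y)$. Its marginal $\nu'$ satisfies $\mathcal E(\nu')\le\mathcal L(\nu)$. Thus $\inf\mathcal E=\inf\mathcal L$, and every minimizer of $\mathcal E$ maximizes the stated likelihood.

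Strict concavity of the logarithm determines the maximizing density $\nu*\varphi_\tau$ at $\mu$-almost every point. Continuity and full support determine it everywhere, and Fourier inversion then determines $\nu$. Laws with fourth moment at most $\kappa^4b$ form a $W_2$-compact set on which $\mathcal E$ is continuous. Existence and convergence now follow from (17).

By Jensen's inequality, a candidate $\nu$ maximizes the likelihood whenever
$$
\int\frac{\varphi_\tau(s-y)}{(\nu*\varphi_\tau)(s)}\,d\mu(s)\le1\quad\text{for all }y .
$$
In part 1, this integral equals $1$. In part 2, it factors along the eigenvectors of $\Sigma$. An eigenvalue $\Sigma_l\ge\tau$ contributes $1$, and an eigenvalue $\Sigma_l<\tau$ contributes $\exp(y_l^2(\Sigma_l-\tau)/(2\tau^2))\le1$.

For part 3, we have $y_0=\mathbb Es$. Substituting $u=2\kappa\lambda(y-y_0)/\eta$ gives
$$
\Lambda_\eta(y)=\log\mathbb E\,e^{\langle u,s-y_0\rangle}-\frac{\eta|u|^2}{4\kappa\lambda}.
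$$
Hence $\varepsilon_c=2\kappa\lambda v$. ∎

### A.5 Proof of Proposition 1

Complete each $g_{k,j}$ with an independent standard Gaussian component in $\mathcal S$. The array of client weights can then be written as $W=\gamma\bar g+\zeta$. Here $\bar g$ is standard Gaussian and independent of the Fisher blocks, and $|\zeta|^2\le CKm$ with probability tending to one.

Condition on the blocks and define
$$
(T_\pi W)_{i,l}=\frac{\sum_kF_{k,i,l}\,[w_{k,\pi_k(i)}]_l}{\big(\sum_kF_{k,i,l}\big)^{1/2}} .
$$
Cauchy–Schwarz gives $\|T_\pi\|_{\mathrm{op}}^2\le\kappa\lambda$. Completing the square gives
$$
\min_{\mathbf w}\mathcal J(\mathbf w,\pi)=\sum_{k,j}\|w_{k,j}\|_{f_{k,j}}^2-|T_\pi W|^2 .
$$
Moreover,
$$
D_\pi:=\mathbb E|T_\pi\bar g|^2=\sum_{i,l}\frac{\sum_kF_{k,i,l}^2}{\sum_kF_{k,i,l}}
=\frac1K\sum_{k,j}\operatorname{tr}f_{k,j}+\sum_{i,l}\frac{\operatorname{Var}_kF_{k,i,l}}{\operatorname{Mean}_kF_{k,i,l}}\le Cmd .
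$$
By (3), $|T_\pi\bar g|$ has bounded variance and Gaussian tails. A union bound over the $(m!)^K$ alignments gives
$$
|T_\pi W|=\gamma\sqrt{D_\pi}+O\big(\sqrt{Km\log m}\big)
$$
for all $\pi$, with probability tending to one. Squaring and using $K\log m\le d$ proves the proposition. ∎
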